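\documentclass[11pt,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\rs}{\mathrm{RS}}
\newcommand{\md}{\bar{d}}

\begin{document}

\title{A Short Proof of the Effectiveness Bounds for Full Indirect Reciprocity in a Repeated Epidemic Dissemination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Vila\c{c}a and Rodrigues studied an epidemic dissemination game in which a defecting node is cut off for $\tau$ stages. Their main result is that, if reliability never falls too quickly, cooperation is an equilibrium for patient players whose benefit-to-cost ratio exceeds the largest forwarding load by a constant factor. This paper gives one short, self-contained argument for both public and private monitoring. Under coordinated private monitoring, we obtain their theorem from a subset of its hypotheses, for every belief system. Under public monitoring, we obtain their bound when forwarding probabilities ignore the ages of the defections being punished, as their proof tacitly assumes. Without this restriction that bound is false, and the same argument gives the best possible replacement.
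\keywords{Epidemic Dissemination, Repeated Games, Indirect Reciprocity.}
\end{abstract}

\section{Introduction}
In an epidemic protocol, each node relays the messages it receives to randomly chosen neighbors. Receiving is valuable and relaying is costly, so a self-interested node needs a reason to relay. One such reason is \emph{full indirect reciprocity}: a node that neglects any out-neighbor is cut off by all its in-neighbors for $\tau$ stages.

Vila\c{c}a and Rodrigues~\cite{VR13} asked which benefit-to-cost ratios make this rule an equilibrium. Their main result has a public monitoring version (Theorem~22 of~\cite{VR13}) and a private monitoring version (Theorem~47). Both assume that reliability falls by at most a factor $c$ over a specified period, and both conclude that a constant multiple of the largest forwarding load $P$ is enough. The two versions are proved separately. Each proof goes through inductions on the defections being punished, an analysis of mixed best responses, a choice of worst histories, and the study of a polynomial in the discount factor. The private version also uses consistent beliefs and an error parameter $\epsilon$.

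We show that one comparison suffices. Let $x$ be the probability that a node currently receives a message. By defecting, the node saves at most $xP$ transmissions per message, and then receives nothing until its punishment ends. This period includes $\tau$ stages in which its reliability would have been at least $x/c$. The factor $x$ cancels, so no worst history has to be found. The results are as follows.

\begin{itemize}
\item Under public monitoring and the reliability assumption of Theorem~22, every ratio above $P(1+c/\tau)$ is enough for \emph{age-free} strategies, whose probabilities depend on which defections are being punished but not on how old they are (Theorem~\ref{thm:public}). This is the bound of~\cite{VR13}. The proof there uses age-freeness, although the statement omits it.
\item The omission matters: for age-dependent strategies the printed bound can fail. For arbitrary strategies we prove the bound $P(1+1/\sum_{r=1}^{\tau}c^{-r})$, and show that it is sharp for finite $\tau$.
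\item Under coordinated private monitoring and the reliability assumption of Theorem~47, every ratio above $P(1+c/\tau)$ is enough if $\tau$ exceeds the maximum delay, and indeed whenever $\tau\ge2$ (Theorem~\ref{thm:private}). This gives Theorem~47 in full. Strategies may depend on ages, beliefs are arbitrary, and $\epsilon$ is not needed.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the game. Section~\ref{sec:generic} contains the comparison, which Sections~\ref{sec:public} and~\ref{sec:private} apply to the two kinds of monitoring. Section~\ref{sec:disc} discusses the strength of the assumptions. The appendices match our notation with that of~\cite{VR13} and hold material that the two theorems do not use.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{VR13}, which has the only earlier proofs of these bounds that we know. The model and the strategies come from there. So do two ideas that we keep: it is enough to consider deviations that drop a set of neighbors, and a node punished by all its in-neighbors earns nothing. We use none of its lemmas. The steps we add are the merging of defections in Lemma~\ref{lem:merge} and the use of the reliability assumption after the deviation in Theorem~\ref{thm:private}. We do not revisit the negative results of~\cite{VR13}, on direct reciprocity, topology and lack of coordination. The same authors later treated costly monitoring~\cite{VR15}, in a different game with a complete graph, a trusted mediator and cryptography.

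Our general tools are standard. The telescoping sum in Lemma~\ref{lem:dc} is the usual proof of the one-deviation principle, which goes back to dynamic programming~\cite{Blackwell}; see also~\cite{Abreu}. For private monitoring, the proof in~\cite{VR13} relies on the version of this principle for preconsistent beliefs~\cite{HJS}. We instead check optimality at each complete history, which is the idea behind belief-free equilibria~\cite{EHO}. Viewing an epidemic as reachability along independently open edges is also classical; see~\cite{Newman}.

Finite punishments underlie the folk theorem of Fudenberg and Maskin~\cite{FM}. Kinateder~\cite{Kinateder} extends the folk theorem to fixed observation delays and studies belief-free equilibria in that setting. Benso~\cite{Benso} treats local monitoring with strategic communication. These works construct strategies that support a given payoff, whereas here the strategies are fixed and the task is to bound the ratio that they require.

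\section{Model}
\label{sec:model}
We use the game of~\cite{VR13}, in a notation that covers both kinds of monitoring. Appendix~\ref{app:dict} gives the correspondence.

\subsection{System Model}
A finite directed graph consists of a set $\mathcal N$ of players and a source $s$ from which every player is reachable. In each stage, player $i$ chooses a probability $p_i[j]$ for each out-edge $(i,j)$. For a given message, edges are open independently with their probabilities. The \emph{reliability} $x_i$ is the probability that an open path leads from $s$ to $i$. With benefit $\beta_i>0$ and cost $\gamma_i>0$, the stage utility of $i$ is
\[
x_i\Big(\beta_i-\gamma_i\sum_j p_i[j]\Big).
\]
As in~\cite{VR13}, the source is not a player and always obeys the protocol, punishments included. It counts as an in-neighbor of the nodes that it serves.

\subsection{Monitoring Mechanism and Punishing Strategies}
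After a history $h$, the protocol prescribes a \emph{threshold} $p[e|h]$ for each edge $e$. A player \emph{defects} on an out-edge by using a probability below its threshold. A \emph{history} is a sequence $h=(D_1,\dots,D_t)$, where $D_n$ is the set of edges with a defection in stage $n$. Thus $D_n$ may be any set of players' out-edges whose thresholds are positive in that stage. The defections in $D_n$ have \emph{age} $t+1-n$. We write $\Lambda$ for the empty history.

Node $k$ learns of a defection on $f=(i,j)$ with a fixed delay $d_k[f]\in\{0,1,\dots,\infty\}$, where $d_i[f]=d_j[f]=0$. Consider the delays $d_k[f]$ with $f$ an out-edge of $i$ and $k$ an in-neighbor of $i$. Let $\md_i$ be the largest finite one, or $0$ if there is none. \emph{Full indirect reciprocity} means that all of them are finite, for every $i$.

Fix a duration $\tau\in\{1,2,\dots,\infty\}$. The \emph{defection set} $\ds[e|h]$ of an edge $e=(k,l)$ consists of the pairs $(f,a)$ such that $h$ has a defection of age $a$ on $f=(i,j)$ and
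\begin{equation}
\label{eq:window}
\max(d_k[f],d_l[f])<a\le \md_i+\tau .
\end{equation}
So a reaction starts once both ends of $e$ are informed, and all reactions to one defection end together. Such punishments are called \emph{coordinated}. The threshold $p[e|h]$ is $0$ if $\ds[e|h]$ contains a defection on $e$ or a defection by $l$. Otherwise it is a positive probability, given by an arbitrary fixed function of $e$ and $\ds[e|h]$. In the \emph{punishing profile} $\sigma^*$, every node always plays its thresholds.

Under \emph{private monitoring}, a player sees only what these delays allow. Under \emph{public monitoring}, everyone sees $h$, and a set $\rs[f]$ containing both ends of $f$ reacts to a defection on $f$. Its thresholds are those above, with $d_k[f]=0$ for $k\in\rs[f]$ and $d_k[f]=\infty$ otherwise. In particular, $\md_i=0$ in the public case.

\subsection{Game Theoretical Model}
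Let $x_i[h]$ be the reliability of $i$ when the thresholds after $h$ are played, and put
\[
\bar p_i[h]=\sum_j p[(i,j)|h],\qquad
u_i[h]=x_i[h](\beta_i-\gamma_i\bar p_i[h]),\qquad
P=\sup_{i,h}\bar p_i[h].
\]
Player $i$ maximizes its expected sum of stage utilities, discounted by $\omega_i\in(0,1)$.

Call $\sigma^*$ \emph{stable} if, after every history, no player gains by switching to another strategy, even a randomized one that sees the complete history at all times. Under public monitoring, this is Subgame Perfect Equilibrium. Under private monitoring, it implies Sequential Rationality for every belief system, since the expected gain at a private history is an average of gains at complete histories.

\subsection{Effectiveness}
We write $\psi[\sigma^*]\supseteq(v,\infty)$ if, whenever $\beta_i/\gamma_i>v$ for all $i$, the profile $\sigma^*$ is stable for all discount factors close enough to $1$. This implies the statement with the same notation in~\cite{VR13}, for either kind of monitoring and any beliefs. We use the convention $1/\infty=0$.

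For comparison, a player that never forwards earns at least $\beta_ix_i[\Lambda]>0$. Hence $\sigma^*$ can be an equilibrium only if $\beta_i/\gamma_i>\bar p_i[\Lambda]$, as observed in~\cite[Proposition~10]{VR13}.

\section{Generic Results}
\label{sec:generic}
We first describe what follows a single deviation, and then compare its gain with its loss.

\subsection{Evolution of the Network}
Obedient play creates no defections. So $r$ obedient stages after $h$ lead to the history $h_r$, which is $h$ followed by $r$ empty sets. A \emph{drop} of $i$ at $h$ is a nonempty set $D$ of out-edges of $i$ with positive thresholds. For $r\ge1$, let $h^D_r=(h,D)_{r-1}$. This history differs from $h_r$ only by the defections in $D$, which have age $r$. We use three facts.

\begin{description}
\item[(F1)] The reliability of $i$ in a stage does not depend on its own action in that stage. Indeed, a shortest open path to $i$ uses no out-edge of $i$.
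\item[(F2)] If $r>\md_i+\tau$, then $u_i[h^D_r]=u_i[h_r]$. Indeed, by~\eqref{eq:window}, the two histories have the same defection sets.
\item[(F3)] Under full indirect reciprocity, $x_i[h^D_r]=0$ for $\md_i<r\le\md_i+\tau$. Indeed, by~\eqref{eq:window}, every edge into $i$ has threshold $0$.
\end{description}

\subsection{Conditions for Equilibrium}
The first lemma reduces stability to single drops. Under public monitoring, it is the DC Condition theorem~\cite[Theorem~17]{VR13}.

\begin{lemma}
\label{lem:dc}
The profile $\sigma^*$ is stable if and only if, for every player $i$, history $h$, and drop $D$ of $i$ at $h$,
\begin{equation}
\label{eq:dc}
\gamma_i\,x_i[h]\sum_{e\in D}p[e|h]\ \le\ \sum_{r=1}^{\md_i+\tau}\omega_i^r\big(u_i[h_r]-u_i[h^D_r]\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$. The value of obeying, $V[h]=\sum_{r\ge0}\omega_i^ru_i[h_r]$, is bounded in $h$. Let $u^D[h]$ be the stage utility of playing $0$ on $D$ and the thresholds elsewhere. By (F1), the left side of~\eqref{eq:dc} is $u^D[h]-u_i[h]$. By (F2), Inequality~\eqref{eq:dc} is therefore equivalent to
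\begin{equation}
\label{eq:step}
u^D[h]+\omega_iV[(h,D)]\le V[h].
\end{equation}
This says that dropping $D$ once is unprofitable, so it is necessary.

Conversely, assume~\eqref{eq:step}, which also holds, with equality, for $D=\emptyset$. By (F1), any action at $h$ that defects exactly on $D$ yields at most $u^D[h]$. Let $i$ follow any strategy from $h$, producing histories $H_0=h,H_1,\dots$ and stage utilities $U_0,U_1,\dots$ In every realization, $U_r\le V[H_r]-\omega_iV[H_{r+1}]$. Multiplying by $\omega_i^r$ and summing gives $\sum_r\omega_i^rU_r\le V[h]$.
\end{proof}

The second lemma is the comparison described in the introduction.

\begin{lemma}
\label{lem:compare}
Let $w_r>0$ for $1\le r\le\tau$, and let $W=\sum_{r=1}^{\tau}w_r$. Suppose that, for every $i$ and $h$,
\begin{enumerate}
\item[(a)] $x_i[h^D_r]=0$ for every drop $D$ of $i$ at $h$ and $1\le r\le\md_i+\tau$;
\item[(b)] $x_i[h_{\md_i+r}]\ge w_r\,x_i[h]$ for $1\le r\le\tau$.
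\end{enumerate}
Then $\psi[\sigma^*]\supseteq(P(1+1/W),\infty)$.
\end{lemma}
\begin{proof}
Let $\beta_i/\gamma_i>P(1+1/W)$, so that $(\beta_i-\gamma_iP)W>\gamma_iP$. For all $\omega_i$ close enough to $1$,
\begin{equation}
\label{eq:omega}
\gamma_iP\le(\beta_i-\gamma_iP)\sum_{r=1}^{\tau}\omega_i^{\md_i+r}w_r .
\end{equation}
Multiply~\eqref{eq:omega} by $x_i[h]$. The resulting left side is at least that of~\eqref{eq:dc}. The resulting right side is at most that of~\eqref{eq:dc}, by (a), (b), and $u_i[h_r]\ge(\beta_i-\gamma_iP)x_i[h_r]\ge0$. Lemma~\ref{lem:dc} applies.
\end{proof}

\section{Public Monitoring}
\label{sec:public}
Here $\md_i=0$, so (a) is just (F3). Theorem~22 of~\cite{VR13} assumes a constant $c\ge1$ such that
\begin{equation}
\label{eq:pub}
x_i[h]\le c\,x_i[h_1]\qquad\text{for all $i$ and $h$.}
\end{equation}
Let $A[h]$ be the set of \emph{active} edges, those with a defection of age at most $\tau$ in $h$. We call $\sigma^*$ \emph{age-free} if its thresholds depend on $h$ only through $A[h]$.

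Applying~\eqref{eq:pub} over $r$ stages loses a factor $c^r$. For age-free profiles one application is enough, because punishments that expire one after another could also have expired together.

\begin{lemma}
\label{lem:merge}
Under public monitoring, if $\sigma^*$ is age-free and~\eqref{eq:pub} holds, then $x_i[h]\le c\,x_i[h_r]$ for all $i$, $h$, and $1\le r\le\tau$.
\end{lemma}
\begin{proof}
If $\tau=\infty$, then $A[h_r]=A[h]$ and the claim follows from $c\ge1$. Otherwise, let $D_1,\dots,D_\tau$ be the last $\tau$ entries of $h$, padded on the left with empty sets if necessary. Merge the oldest $r$ of them:
\[
g=(D_1\cup\dots\cup D_r,\ \underbrace{\emptyset,\dots,\emptyset}_{r-1},\ D_{r+1},\dots,D_\tau).
\]
This is a history. Its first entry is allowed because all thresholds are initially positive. For $n>r$, the active set just before $D_n$ is $D_1\cup\dots\cup D_{n-1}$. These edges were also active just before $D_n$ in $h$, and shrinking the active set creates no zero threshold. So $D_n$ is allowed too.

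Now $A[g]=A[h]$ and $A[g_1]=D_{r+1}\cup\dots\cup D_\tau=A[h_r]$. Hence $x_i[h]=x_i[g]\le c\,x_i[g_1]=c\,x_i[h_r]$.
\end{proof}

\begin{theorem}
\label{thm:public}
Assume public monitoring, full indirect reciprocity, and~\eqref{eq:pub}.
\begin{enumerate}
\item If $\sigma^*$ is age-free, then $\psi[\sigma^*]\supseteq(P(1+c/\tau),\infty)$.
\item In all cases, $\psi[\sigma^*]\supseteq\big(P(1+1/\sum_{r=1}^{\tau}c^{-r}),\infty\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare}, where (a) holds by (F3). For part~1, Lemma~\ref{lem:merge} gives (b) with $w_r=1/c$. For part~2, iterating~\eqref{eq:pub} gives (b) with $w_r=c^{-r}$.
\end{proof}

The two bounds agree if $c=1$ or $\tau=1$. Theorem~22 of~\cite{VR13} states the first without mentioning age-freeness. However, it rests on Lemma~21 there, whose proof treats defection sets that differ in their ages as equal. The next proposition shows that no proof can avoid this restriction.

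\begin{proposition}
\label{prop:sharp}
For every $c\ge1$ and finite $\tau$, there is an instance with public monitoring, full indirect reciprocity, $P=1$, and~\eqref{eq:pub}, in which $\sigma^*$ is subgame perfect only if $\beta_i/\gamma_i>1+1/\sum_{r=1}^{\tau}c^{-r}$ for a certain player $i$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For $c=\tau=2$, this instance needs a ratio above $7/3$, whereas $P(1+c/\tau)=2$.

\section{Private Monitoring}
\label{sec:private}
Theorem~47 of~\cite{VR13} assumes a constant $c>0$ such that, for every player $i$ and after every history $h$,
\begin{equation}
\label{eq:priv}
x_i[h_r]\le c\,x_i[h_{r'}]\qquad\text{for } 0\le r\le\md_i<r'\le\md_i+\tau .
\end{equation}
This time (b) is immediate. For (a), we must account for the $\md_i$ stages before (F3) takes effect. We do so by applying~\eqref{eq:priv} to the history that follows the defection.

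\begin{theorem}
\label{thm:private}
Assume private monitoring, coordinated full indirect reciprocity, and~\eqref{eq:priv}. If $\tau\ge2$, or if $\md_i=0$ for all $i$, then $\psi[\sigma^*]\supseteq(P(1+c/\tau),\infty)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $w_r=1/c$. Condition (b) is the case $r=0$ of~\eqref{eq:priv}. By (F3), condition (a) remains to be checked only for $1\le r\le\md_i$, in which case $\tau\ge2$. Use~\eqref{eq:priv} at the history $(h,D)$, with indices $r-1$ and $\md_i+1$:
\[
x_i[h^D_r]\le c\,x_i[h^D_{\md_i+2}]=0 .
\]
The equality is (F3), since $\md_i+2\le\md_i+\tau$.
\end{proof}

Theorem~47 assumes $\tau\ge1+\max_i\md_i$, which implies our condition on $\tau$. It concludes that ratios above $P(1+c')$ suffice for some constant $c'>0$, and we obtain this with $c'=c/\tau\le c$. Its two remaining hypotheses, preconsistency and Assumption~43 with $\epsilon\ll1$, are not needed.

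\section{Discussion and Future Work}
\label{sec:disc}
Both bounds come from Inequality~\eqref{eq:omega}, which also gives an explicit range of discount factors. The only properties of the epidemic that they use are (F1) and the fact that a node with no open in-edge receives nothing.

The proof also reveals how strong~\eqref{eq:priv} is. Under the hypotheses of Theorem~\ref{thm:private}, and hence under those of Theorem~47, a defector has reliability $0$ in the very next stage. Taking $h=\Lambda$, we see that every in-neighbor of $i$ that $s$ can reach while avoiding $i$ must learn of the defections of $i$ without delay. The original theorem therefore says little about delays that a defector can exploit. Lemma~\ref{lem:dc} does cover them. In Appendix~\ref{app:delay} we derive from it a bound that does not use~\eqref{eq:priv}, when all the $\md_i$ are equal and a defection can raise the defector's reliability only slightly. An example there shows that the required ratio can grow linearly with the delay, however large the finite duration $\tau$ is. Sharp bounds for such delays, especially when the $\md_i$ differ, are left open.

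\appendix

\section{Correspondence with the Original Model}
\label{app:dict}

\subsubsection{Reliability.}
The recursion in Appendix~A of~\cite{VR13} exposes the open edges one generation at a time, so its non-delivery probability $q_i$ is $1-x_i$. The quantity $q_i[h,r|\sigma^*]$ is $1-x_i[h_r]$, where $r=0$ is the current stage, as in the DC Condition there. With this substitution, \eqref{eq:pub} is the assumption of Theorem~22 and~\eqref{eq:priv} is Assumption~45.

\subsubsection{Histories.}
Every signal in~\cite{VR13} is a possibly delayed report of defections, and each defection is seen at once by both ends of its edge. So the joint history of signals and the sequence $(D_1,\dots,D_t)$ determine each other. If one also admits sequences with defections on edges of threshold $0$, our proofs are unchanged, except that Lemma~\ref{lem:merge} no longer has to check that $g$ is a history.

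\subsubsection{Defection Sets.}
Consider an edge $(k,l)$ and a defection of age $a$ on $f=(i,j)$. Put $m=\max(d_k[f],d_l[f])$. Definition~24 of~\cite{VR13} stores this defection with the counter $a-1-m$. It affects the threshold while the counter is nonnegative and smaller than the reaction time. Definition~42 sets that time to $\md_i+\tau-m$ if this is positive, and otherwise to $0$, meaning no reaction. These conditions are~\eqref{eq:window}. A function of the counters is the same thing as a function of the ages. Definition~3, for public monitoring, is the case $m=\md_i=0$ for edges with both ends in $\rs[f]$.

\section{Public Monitoring}
\label{app:sharp}

\subsubsection{Proof of Proposition~\ref{prop:sharp}.}
Take the cycle $1\to2\to3\to4\to1$ and the edge $s\to1$, with every node in every reaction set. Let $a$ be the age of the latest defection on $(4,1)$ if this edge is active, and $\tau+1$ otherwise. When positive, the thresholds are $1/2$ on $(s,1)$, $c^{1-a}$ on $(1,2)$, and $1$ elsewhere. Thus $P=1$.

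Each reliability is the product of the thresholds along the unique simple path from $s$. From $h$ to $h_1$, all positive thresholds stay the same, except that the one on $(1,2)$ may be divided by $c$. So~\eqref{eq:pub} holds.

Let $h=(\{(4,1)\})$. Only $(4,1)$ and $(3,4)$ have threshold $0$ at $h$. For $0\le r\le\tau$ we have $x_2[h_r]=c^{-r}/2$ and $\bar p_2[h_r]=1$. By (F3), Inequality~\eqref{eq:dc} for player $2$ and $D=\{(2,3)\}$ reads
\[
\gamma_2\le(\beta_2-\gamma_2)\sum_{r=1}^{\tau}\omega_2^rc^{-r}.
\]
Since $\omega_2<1$, this forces $\beta_2/\gamma_2>1+1/\sum_{r=1}^{\tau}c^{-r}$.\hfill\qed

\section{Private Monitoring: Impact of Delay}
\label{app:delay}
The following bound allows a defector to keep receiving messages while accusations travel. Its hypothesis on $\epsilon$ is implied by Assumption~43 of~\cite{VR13}. It holds with $\epsilon=0$ if the positive threshold of each edge is constant, because a defection then only closes edges.

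\begin{proposition}
\label{prop:delay}
Assume coordinated full indirect reciprocity, $\tau<\infty$, and $\md_i=d$ for all $i$. Let $\epsilon\ge0$ satisfy $x_i[h^D_r]\le x_i[h_r]+\epsilon$ for every $i$, $h$, drop $D$ of $i$ at $h$, and $1\le r\le d$. If $\rho=\min_ix_i[\Lambda]>d\epsilon$, then $\psi[\sigma^*]\supseteq(v,\infty)$, where
\[
v=P\,\frac{\rho+d+1}{\rho-d\epsilon}.
\]
\end{proposition}
\begin{proof}
Let $\beta_i/\gamma_i>v\ge P$. The left side of~\eqref{eq:dc} is at most $\gamma_iP$. On the right, each of the first $d$ terms is at least $-\gamma_iP-\epsilon\beta_i$, and the others are nonnegative by (F3). All defection sets are empty at $h_{d+\tau}$, so the last term is at least $\omega_i^{d+\tau}\rho(\beta_i-\gamma_iP)$. It is therefore enough that
\[
(d+1)\gamma_iP+d\epsilon\beta_i\le\omega_i^{d+\tau}\rho(\beta_i-\gamma_iP).
\]
Since $\beta_i/\gamma_i>v$, this holds strictly at $\omega_i=1$, and hence for all $\omega_i$ close to $1$.
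\end{proof}

The growth with $d$ cannot be removed. Take the complete directed graph on players $1,2,3$ and the edge $s\to1$. Let the positive thresholds be $1/2$ on $(s,1)$ and $1$ elsewhere, and let $d_k[f]=d\ge1$ whenever $k$ is not an end of $f$. Proposition~\ref{prop:delay} gives $v=4d+6$.

Suppose that player $1$ drops $(1,2)$ in the first stage and sees no other defection. By Bayes' rule, given its own action, it is sure that the history is $h=(\{(1,2)\})$. Its reliability at $h_r$ is $1/2$ for $r<d$, is $0$ for $d\le r<d+\tau$, and is $1/2$ again for $r=d+\tau$. Dropping $(1,3)$ at $h$ saves $\gamma_1/2$ in each of the first $d$ stages, and loses only $(\beta_1-2\gamma_1)/2$, in stage $d+\tau$. Sequential Rationality with these beliefs therefore requires
\[
\gamma_1\sum_{r=0}^{d-1}\omega_1^r\le\omega_1^{d+\tau}(\beta_1-2\gamma_1),
\]
so $\beta_1/\gamma_1>d+2$ for every finite $\tau$.

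\end{document}
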